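# Iterated kernel interpolation generalizes optimally

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, the minimum-norm kernel interpolant of noisy data is known to generalize poorly. We show that further interpolation reverses the damage. Discard the data, label $n$ fresh inputs with the interpolant, interpolate these labels, and repeat. We treat Sobolev-type kernels with eigenvalue decay $\beta$, of any smoothness if the dimension is at least three. For every square-integrable regression function, the $t$-th iterate follows, up to constants, the learning curve of kernel ridge regression with parameter $(t+1)n^{-\beta}$. For a nonzero target it is therefore consistent exactly when $1\ll t\ll n^\beta$. It is minimax optimal for a suitable $t$, although no step uses a penalty or leaves any training error. On the sphere, $\ln^2 n$ iterations with slowly shrinking samples suffice, and order $\ln n$ are necessary. Along the way we prove that the inconsistent interpolant already estimates every $L^2$-continuous linear functional of a sufficiently smooth target at the parametric rate. As an application, a chain of overfitted wide ReLU networks on the sphere attains the minimax rate.

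## 1 Introduction

Large neural networks are routinely trained until they fit noisy labels exactly, and they often predict well regardless [27]. A wide network trained by gradient flow approaches the minimum-norm interpolant for its neural tangent kernel (NTK) [14, 1]. Kernel interpolation has therefore become the standard test case for this "benign overfitting".

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. samples with regression function $f^*$, and let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS). The kernel interpolant is
$$\hat f_{\rm inter}=\arg\min\{\|f\|_{\mathcal H}: f(x_i)=y_i,\ i=1,\dots,n\}.$$
It is the limit of kernel ridge regression as the ridge parameter $\lambda$ tends to zero. If the eigenvalues of the integral operator $T$ decay like $i^{-\beta}$ and the noise variance is $\sigma^2$, the error of ridge regression is described by the learning curve
$$\|\lambda(T+\lambda)^{-1}f^*\|_{L^2}^2+\frac{\sigma^2\lambda^{-1/\beta}}{n}, \tag{1}$$
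and the best $\lambda$ gives the minimax rate [7, 19].

For standard kernels in fixed dimension, the results on $\hat f_{\rm inter}$ are negative. Inconsistency was proved for particular kernels in [22, 6, 3]. Li, Zhang and Lin [18] obtained the lower bound $\Omega(n^{-\varepsilon})$ for a large class that includes the NTK. Haas et al. [13] proved a constant lower bound for Sobolev dot-product kernels on spheres. They restored consistency by adding to the kernel a spike that depends on $n$. Further negative results appear in [26, 15], and the variance bound of [2] for polynomial eigenvalue decay grows with $n$.

These results measure the size of the error. They do not say whether it is inherited by a model trained on the predictions of the interpolant. Such training is common: it is called self-distillation when it helps [11] and model collapse when it hurts [23]. Its theory has mostly relied on an explicit penalty [20, 17] or on linear models with Gaussian-type features [9, 25].

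In this paper we study the loop in its unregularized form. Put $\hat f^{(0)}=\hat f_{\rm inter}$, and let $\hat f^{(t)}$ be the kernel interpolant of $\hat f^{(t-1)}$ at $n$ fresh unlabeled inputs. We prove that, for every $f^*\in L^2$ and $t+1\le cn^\beta$,
$$E\|\hat f^{(t)}-f^*\|_{L^2}^2\asymp\|\lambda(T+\lambda)^{-1}f^*\|_{L^2}^2+\sigma^2(t+1)^{-1/\beta},\qquad \lambda=(t+1)n^{-\beta}.$$
This is the curve (1). The poor generalization found in [18] is its endpoint $t=0$, collapse occurs at $t\asymp n^\beta$, and the minimax rate is attained in between.

We write $c,C$ for positive constants that may change from line to line. Unless stated otherwise, they depend only on the input space, the input distribution and the kernel. The notation $a\asymp b$ means $cb\le a\le Cb$, and $\preceq$ is the order on self-adjoint operators on $\mathcal H$.

## 2 Preliminaries

### 2.1 Reproducing kernel Hilbert space

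Let $\mu$ be the distribution of the inputs on $\mathcal X$, and let $L^2=L^2(\mathcal X,\mu)$. Let $k$ be the kernel of $\mathcal H$, and put $k_x=k(x,\cdot)$.

**Assumption 1 (Sobolev RKHS).** The space $\mathcal X$ is a compact connected smooth Riemannian $d$-manifold without boundary, or the closure of a bounded smooth domain in $\mathbb R^d$. The density of $\mu$ is bounded above and away from zero. For some $r>d/2$ we have $\mathcal H=H^r(\mathcal X)$ with equivalent norms.

The operator $Tg=\int k_x\,g(x)\,d\mu(x)$ is positive and self-adjoint on both $L^2$ and $\mathcal H$, and
$$\langle f,Tg\rangle_{\mathcal H}=\langle f,g\rangle_{L^2}\qquad(f\in\mathcal H,\ g\in L^2).$$
Its eigenvalues satisfy $\lambda_i\asymp i^{-\beta}$ with $\beta=2r/d>1$. Its eigenfunctions $e_i$ form an orthonormal basis of $L^2$, and the $\lambda_i^{1/2}e_i$ form one of $\mathcal H$. The space $[\mathcal H]^s$ has the norm $\|T^{-s/2}f\|_{L^2}$.

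An interpolant is steep between two nearby inputs with different labels. The next condition makes the effect of such pairs integrable.

**Assumption 2 (Close pairs).** Either $d\ge3$ or $r<d$. Equivalently, $\gamma:=\min(2,2r-d)<d$.

**Example 2.1 (Matérn kernels).** On a smooth domain, both assumptions hold for every Matérn kernel if $d\ge3$, and for the Laplace kernel if $d\ge2$.

**Example 2.2 (Neural tangent kernels).** On $\mathbb S^d\subset\mathbb R^{d+1}$, the NTK of a fully connected ReLU network with at least two hidden layers is a dot-product kernel with $r=(d+1)/2$ [5, 13]. Both assumptions hold if $d\ge2$.

### 2.2 Iterated kernel interpolation

For $Z\subset\mathcal X$, let $P_Z$ be the orthogonal projection of $\mathcal H$ onto the closed span of $\{k_x:x\in Z\}$. Then $Q_Z=I-P_Z$ projects onto the functions that vanish on $Z$. For a finite set $X$ and any function $g$, let $I_Xg$ be the minimum-norm interpolant of $g$ on $X$. If $g\in\mathcal H$, then $I_Xg=P_Xg$.

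Let $X_0=\{x_1,\dots,x_n\}$ and $m_0=n$. Let $X_1,X_2,\dots$ be i.i.d. samples from $\mu$ of sizes $m_1,m_2,\dots$, independent of each other and of the data. Define
$$\hat f^{(0)}=\hat f_{\rm inter},\qquad \hat f^{(t)}=I_{X_t}\hat f^{(t-1)}.$$

Let $u_i$ be the minimum-norm function that equals $1$ at $x_i$ and $0$ on the rest of $X_0$. Put
$$\xi=\sum_{i=1}^n\{y_i-f^*(x_i)\}u_i,\qquad S=P_{X_t}\cdots P_{X_1}.$$
Then $\hat f^{(t)}=SI_{X_0}f^*+S\xi$. The noise is centered given all inputs, so
$$E\|\hat f^{(t)}-f^*\|_{L^2}^2=\mathbf B(t)+\mathbf V(t),\qquad \mathbf B(t)=E\|SI_{X_0}f^*-f^*\|_{L^2}^2,\quad \mathbf V(t)=E\|S\xi\|_{L^2}^2 .$$

## 3 Theoretical results

### 3.1 Main theorem

**Assumption 3 (Noise).** We have $f^*\in L^2$ and $0<\sigma^2\le E[\{y-f^*(x)\}^2\mid x]\le\bar\sigma^2$ almost surely.

The lower bound $\sigma^2$ is used only in lower bounds on $\mathbf V$. We consider two schedules.

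* **Constant schedule.** Here $m_j=n$ for all $j$, and $t\ge0$ is arbitrary.
* **Fast schedule.** Here $\mathcal X=\mathbb S^d$, $\mu$ is uniform, $k$ is a dot-product kernel, $m_j=\lceil ne^{-j/\ln n}\rceil$, and $0\le t\le\ln^2n$.

**Theorem 3.1.** Let Assumptions 1–3 hold. There are $c,C,n_0>0$, depending only on $\mathcal X,\mu,k$, with the following property. For either schedule, every $n\ge n_0$ and
$$\lambda=\lambda(t)=\sum_{j=0}^tm_j^{-\beta},$$
we have
$$c\,\|\lambda(T+\lambda)^{-1}f^*\|_{L^2}^2\le\mathbf B(t)\le C\,\|\lambda(T+\lambda)^{-1}f^*\|_{L^2}^2,\qquad \mathbf V(t)\le C\,\frac{\bar\sigma^2\lambda^{-1/\beta}}n .$$
If $\lambda\le c$, then also $\mathbf V(t)\ge c\,\sigma^2\lambda^{-1/\beta}/n$.

**Corollary 3.2.** Let Assumptions 1–3 hold.

(a) Let $f^*\ne0$ and use the constant schedule. Then $E\|\hat f^{(t_n)}-f^*\|_{L^2}^2\to0$ if and only if $t_n\to\infty$ and $t_n/n^\beta\to0$.

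(b) Let $0<s\le2$. For either schedule and all large $n$ there is a $t$ such that, whenever $\|f^*\|_{[\mathcal H]^s}\le R$,
$$E\|\hat f^{(t)}-f^*\|_{L^2}^2\le C(R^2+\bar\sigma^2)\,n^{-\frac{s\beta}{s\beta+1}}.$$
With the constant schedule, $t\asymp n^{s\beta^2/(s\beta+1)}$. With the fast schedule, $t\le\ln^2n$, and $O(n\ln n)$ unlabeled inputs are used in total.

The rate in (b) is the minimax rate [24, 7]. The next result shows that any polynomial rate requires at least a constant multiple of $\ln n$ iterations.

**Proposition 3.3.** Under Assumptions 1–3, for $n\ge n_0$ and arbitrary sizes $m_1,\dots,m_t\ge1$, we have $\mathbf V(t)\ge c^{t+1}\sigma^2$.

Recovery is possible because the noise in the interpolant, although of constant total size, is small in every single direction.

**Theorem 3.4.** Under Assumptions 1–3, for $n\ge n_0$ and every $\phi\in\mathcal H$,
$$E\langle\xi,\phi\rangle_{\mathcal H}^2\le\frac{C\bar\sigma^2}{n}\,\langle\phi,(T+n^{-\beta})^{-1}\phi\rangle_{\mathcal H}. \tag{2}$$
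Moreover, if $\|f^*\|_{[\mathcal H]^{1/\beta}}\le R$, then for every $g\in L^2$,
$$E\langle\hat f_{\rm inter}-f^*,g\rangle_{L^2}^2\le\frac{C(R^2+\bar\sigma^2)}n\,\|g\|_{L^2}^2 .$$

### 3.2 Discussion

The argument of [18] compares the interpolant with ridge regression at $\lambda=n^{-\beta+\varepsilon}$, which suggests that interpolation carries an implicit ridge of order $n^{-\beta}$. Theorem 3.1 says that the implicit ridges of successive interpolations add up. This does not conflict with [18]: each iterate fits its own training set exactly, but only $\hat f^{(0)}$ is required to fit the original labels. Nor is it a property of all interpolating rules. If the one-nearest-neighbor rule is iterated, every prediction remains a single noisy label.

The closest earlier work concerns linear models. Dohmatob, Feng and Kempe [9] showed, for Gaussian features, that repeated minimum-norm fitting applies a product of random projections and increases the bias. Wu, Yang and Sun [25] studied the same iteration in high-dimensional linear regression and identified a trade-off between denoising and forgetting. That qualitative mechanism is theirs. We obtain two-sided bounds for actual kernels in fixed dimension, uniformly in the number of iterations, which is what consistency and minimax optimality require. Mobahi, Farajtabar and Bartlett [20] showed that self-distillation in an RKHS amplifies an explicit penalty. They reuse the training inputs, so an interpolant would be a fixed point of their loop.

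Our bounds hold in expectation, and Assumption 1 is more specific than the embedding index condition of [18]. The best $t$ depends on the smoothness of $f^*$, as the best ridge parameter does. We do not close the gap between $\ln n$ and $\ln^2n$ iterations.

### 3.3 Proof sketch

For a sample $X$ of size $m$, put $\kappa=m^{-\beta}$ and $A=EQ_X$. We prove
$$A\asymp\kappa(T+\kappa)^{-1},\qquad E[Q_XTQ_X]\preceq C\kappa A. \tag{3}$$
The first relation says that the mean of one interpolation acts like a ridge filter. A sharper form is known for sub-Gaussian sketches [8]. The second says that the fluctuations around this mean lie at high frequencies, where the following projections remove them. From (3) we deduce that the noise covariance, which starts below $C\bar\sigma^2n^{-1}(T+n^{-\beta})^{-1}$ by (2), stays below $C\bar\sigma^2n^{-1}(T+\lambda(t))^{-1}$. Related Lyapunov arguments are used for noiseless stochastic gradient descent in [4].

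The main difficulty in (2) and (3) is that a random sample has holes and clusters. Norm equivalence gives no explicit decay of the $u_i$, so the error might concentrate at these places. We bound the influence of a ball by a local energy that does not depend on the sample inside the ball. This decouples the error from the local geometry, in the spirit of the sensitivity estimates of stochastic homogenization [12]. As in [16], we use local hole sizes in place of the global fill distance. The complete proofs are in the appendices.

## 4 Application to neural networks

Let $\mu$ be uniform on $\mathbb S^d$ with $d\ge2$. Fix $L\ge2$ and consider the network of width $w$
$$f(x;\theta)=\eta\,W_{L+1}\,\varsigma(W_L\cdots\varsigma(W_1x)),\qquad \varsigma(v)=\sqrt{2/w}\,\max(v,0).$$
The weights are initialized i.i.d. $N(0,1)$, and $\eta>0$ is a small multiplier. All layers are trained by gradient flow on the square loss for infinite time. We use the following consequence of [1, Theorem 3.2].

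**Proposition 4.1.** Fix training inputs with an invertible NTK matrix, a test point, and a bound on the labels. Let $\eta\to0$, and let $w$ grow faster than every power of $1/\eta$. Then the difference at the test point between the trained network and the NTK interpolant tends to zero in probability, uniformly over the labels.

Train network $0$ on the data. For $j\ge1$, train a freshly initialized network $j$ on the outputs of network $j-1$ at $X_j$, using the fast schedule.

**Corollary 4.2.** Suppose $|y|\le M$ and $\|f^*\|_{H^\alpha(\mathbb S^d)}\le R$ with $0<\alpha\le d+1$. For all large $n$ there is $t\le\ln^2n$ with the following property. In the limit of Proposition 4.1, network $t$, with its output clipped to $[-M,M]$, satisfies
$$\limsup E\|\hat f^{\rm NN}_t-f^*\|_{L^2}^2\le C(R^2+M^2)\,n^{-\frac{2\alpha}{2\alpha+d}}.$$

*Proof.* Condition on the data, all the $X_j$ and a test point. The interpolant is linear in the labels. By Proposition 4.1 and induction, network $j$ therefore converges in probability to $\hat f^{(j)}$ at each of these finitely many points. By bounded convergence, the error of the clipped network converges to that of the clipped $\hat f^{(t)}$. Clipping does not increase the error, since $|f^*|\le M$. Finally $H^\alpha=[\mathcal H]^{\alpha/r}$ on the sphere, so Corollary 3.2(b) applies with $s=\alpha/r$. ∎

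## A Proofs

### A.1 More preliminaries

Norms and inner products without a subscript are those of $\mathcal H$. Let $B(z,\ell)$ be the open ball in $\mathcal X$. Fix a smooth $\theta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
$$\chi_{z,\ell}=\theta(\operatorname{dist}(z,\cdot)/\ell),\qquad \|f\|_\ell^2=\|f\|^2+\ell^{-2r}\|f\|_{L^2}^2 .$$
Fix $\ell_*>0$ so small that $4\ell_*$ is below the injectivity radius in the manifold case, Lemma B.2 applies for $\ell\le\ell_*$, and $\mu(B(z,2\ell))\le\frac12(\ell/\ell_*)^d$ for all $z$ and $\ell$.

In Sections A.1–A.4 we fix $m\ge1$ and put
$$\kappa=m^{-\beta},\qquad h=\ell_*m^{-1/d},\qquad \ell_p=2^ph .$$
Thus $h^{2r}\asymp\kappa$ and $\mu(B(z,2h))\le1/(2m)$. We write $X^{(j)}$ for an i.i.d. sample of size $j$. Inside expectations, $X=X^{(m)}$.

**The power function.** For finite $X$ and $z\notin X$, let
$$\pi_X(z)=\|Q_Xk_z\|=\sup\{\psi(z):\psi|_X=0,\ \|\psi\|\le1\}>0 .$$
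The minimum-norm function that equals $1$ at $z$ and $0$ on $X$ is $Q_Xk_z/\pi_X(z)^2$. The operator $P_{X\cup\{z\}}-P_X$ projects onto its span, so
$$(Q_X\phi)(z)^2=\pi_X(z)^2\,\|(P_{X\cup\{z\}}-P_X)\phi\|^2. \tag{4}$$

**The local scale.** Let $p_*$ be the first $p$ with $\ell_p>\ell_*$. For $p<p_*$, put $B_{z,p}=B(z,\ell_p)$ and $B'_{z,p}=B(z,2\ell_p)$. Lemma B.2 provides $J$ balls in $B'_{z,p}\setminus B_{z,p}$ and a seminorm, which we denote by $[\cdot]_{z,p}$. We say that $z$ is *shielded at level $p$* if $X$ meets all $J$ balls. For $p=p_*$, put $B_{z,p}=B'_{z,p}=\mathcal X$ and $[f]_{z,p}=\|f\|$, and declare every $z$ shielded. In all cases
$$[f]_{z,p}\le C\|f\|,\qquad \int[f]_{z,p}^2\,d\mu(z)\le C\ell_p^d\|f\|^2. \tag{5}$$

Let $p(z)$ be the first level at which $z$ is shielded. By Lemmas B.1(a) and B.2, for $\psi|_X=0$ and $p=p(z)$,
$$\psi(z)^2\le C\ell_p^{2r-d}[\psi]_{z,p}^2,\qquad\text{and hence}\qquad \pi_X(z)^2\le C\ell_p^{2r-d}. \tag{6}$$
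If $p(z)\ge p\ge1$, then $X$ misses one of the balls $U_1,\dots,U_J$ of level $p-1$. These balls satisfy
$$U_l\subset B_{z,p},\qquad m\mu(U_l)\ge c2^{pd}. \tag{7}$$
In particular $\Pr\{p(z)\ge p\}\le Ce^{-c2^{pd}}$. The same bound holds conditionally on any one sample point.

### A.2 The mean projection

**Lemma A.1.** The operator $A=EQ_X$ satisfies $c\kappa(T+\kappa)^{-1}\preceq A\preceq C\kappa(T+\kappa)^{-1}$.

*Proof.* Let $\phi\in\mathcal H$ and $g=(T+\kappa)^{-1}\phi$, so that $\langle\phi,g\rangle=\|g\|_{L^2}^2+\kappa\|g\|^2$.

*Upper bound.* Put $\omega(z)=2^{(2r+1)p(z)}$. Then $E\omega(z)\le C$. If $\psi|_X=0$, then (5) and (6) give
$$\int\frac{\psi^2}{\omega}\,d\mu\le C\sum_p2^{-(2r+1)p}\ell_p^{2r}\|\psi\|^2\le C\kappa\|\psi\|^2 .$$
For $\psi=Q_XTg$ we obtain
$$\|\psi\|^2=\langle g,\psi\rangle_{L^2}\le\Big(C\kappa\int\omega g^2d\mu\Big)^{1/2}\|\psi\|.$$
Hence $E\|Q_XTg\|^2\le C\kappa\|g\|_{L^2}^2$. Since $\phi=Tg+\kappa g$, it follows that $\langle\phi,A\phi\rangle=E\|Q_X\phi\|^2\le C\kappa\langle\phi,g\rangle$.

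*Lower bound.* Let $\bar\chi=\int\chi_{z,h}\,d\mu(z)$, and define the random function
$$\zeta=(1-\bar\chi)^{-m}\prod_{x\in X}(1-\chi_{x,h}).$$
It vanishes on $X$, and $E\zeta\equiv1$. We have $\bar\chi\le1/(2m)$ and $h^j|\nabla^j\bar\chi|\le C/m$ for $j\le\lceil r\rceil$. Therefore
$$h^j|\nabla^j\zeta(z)|\le C(1+|X\cap B(z,2h)|)^j,$$
and the right side has bounded second moment. Lemma B.1(b) gives $E\|\zeta g\|^2\le C\|g\|_h^2\le C\kappa^{-1}\langle\phi,g\rangle$. Since $\zeta g$ vanishes on $X$,
$$\langle\phi,g\rangle=E\langle\phi,\zeta g\rangle=E\langle Q_X\phi,\zeta g\rangle\le\langle\phi,A\phi\rangle^{1/2}\big(C\kappa^{-1}\langle\phi,g\rangle\big)^{1/2}.\qquad∎$$

### A.3 Local energies

With $B=B_{z,p}$, define
$$\mathcal E_{z,p}(X;\phi)=\mathbf 1\{z\text{ is shielded at level }p\}\,\|(P_{X\cup B}-P_{X\setminus B})\phi\|^2 .$$
For fixed $\phi$, this depends on $X$ only through $X\setminus B$. The sets $X\setminus B\subset X\subset X\cup\{z\}\subset X\cup B$ are nested, so (4) gives
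$$(Q_X\phi)(z)^2\le\pi_X(z)^2\,\mathcal E_{z,p(z)}(X;\phi). \tag{8}$$

**Lemma A.2.** For every finite $X$, every $\phi\in\mathcal H$ and $\ell=\ell_p$ with $p\le p_*$,
$$\int\mathcal E_{z,p}(X;\phi)\,d\mu(z)\le C\ell^d\big\{\|Q_X\phi\|^2+\ell^{2r}\langle\phi,(T+\ell^{2r})^{-1}\phi\rangle\big\}\le C\ell^d\|\phi\|^2 .$$

*Proof.* The second inequality is clear. So is the case $p=p_*$, where $\ell\asymp1$. Let $p<p_*$, and write $B=B_{z,p}$ and $\chi_z=\chi_{z,\ell}$. For shielded $z$,
$$\mathcal E_{z,p}(X;\phi)=\|P_{X\cup B}Q_X\phi\|^2+\|\eta_z\|^2,\qquad \eta_z=Q_{X\setminus B}P_X\phi .$$
For other $z$, put $\eta_z=0$.

The function $(1-\chi_z)Q_X\phi$ vanishes on $X\cup B$. By Lemma B.2, the first term is therefore at most $\|\chi_zQ_X\phi\|^2\le C[Q_X\phi]_{z,p}^2$. By (5), its integral over the shielded $z$ is at most $C\ell^d\|Q_X\phi\|^2$.

For the second term, let $D=\int\|\eta_z\|^2d\mu(z)$ and $\Psi=\int\chi_z\eta_z\,d\mu(z)$. Since $(1-\chi_z)\eta_z$ vanishes on $X$,
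$$\|\eta_z\|^2=\langle P_X\phi,\eta_z\rangle=\langle P_X\phi,\chi_z\eta_z\rangle.$$
Integrating gives
$$D=\langle\phi-Q_X\phi,\Psi\rangle\le\big\{\langle\phi,\ell^{2r}(T+\ell^{2r})^{-1}\phi\rangle^{1/2}+\|Q_X\phi\|\big\}\|\Psi\|_\ell .$$
The function $\eta_z$ vanishes on $X\setminus B$, so Lemma B.2 gives $\|\chi_z\eta_z\|_\ell\le C\|\eta_z\|$. Apply Lemma B.1(b) to the multipliers $\chi_{z,2\ell}$, which equal $1$ on the support of $\chi_z$. It yields $\|\Psi\|_\ell^2\le C\ell^dD$, and the claim follows. ∎

Clusters are controlled by explicit bump functions. For a large constant $C_1$, put
$$w_z(x)=C_1\Big(\frac h{\operatorname{dist}(x,z)}\Big)^{\gamma}\mathbf 1\{x\in B(z,h)\},\qquad W(z,X)=\prod_{x\in X}\{1+w_z(x)\}.$$
By Assumption 2, there is $\delta>0$ with $\gamma(1+\delta)<d$. Hence $\int\{(1+w_z)^{1+\delta}-1\}\,d\mu\le C/m$, and
$$m\int w_z\,d\mu\le C,\qquad E\,W(z,X^{(j)})^{1+\delta}\le e^{Cj/m}. \tag{9}$$

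**Lemma A.3.** For $z\notin X$ there is a function $\psi$, determined by $z$ and $X\cap B(z,h)$, such that $\psi(z)=1$, $\psi$ vanishes on $X$ and outside $B(z,h/4)$, and
$$(1+|X\cap B(z,h)|)\,\|\psi\|_h^2\le Ch^{d-2r}W(z,X).$$
In particular $\pi_X(z)^{-2}\le Ch^{d-2r}W(z,X)$.

*Proof.* If $\gamma=2r-d$, take $\psi=\chi_{z,\rho/8}$ with $\rho=\min\{h,\operatorname{dist}(z,X)\}$. By Lemma B.1(a), $\|\psi\|_h^2\le Ch^{d-2r}(h/\rho)^\gamma$.

Otherwise $\gamma=2$. Let $v$ denote normal coordinates at $z$ divided by $h$, and let $v_1,v_2,\dots$ be the points of $X\cap B(z,h)$ in these coordinates. Take
$$\psi=\chi_{z,h/8}\prod_j\big(1-v\cdot v_j/|v_j|^2\big).$$
The space $C^{\lceil r\rceil}$ of the unit ball is a Banach algebra, and the $j$-th factor has norm at most $C/|v_j|$ in it. Lemma B.1(a) gives $\|\psi\|_h^2\le Ch^{d-2r}\prod_j(C/|v_j|)^2$.

In both cases $1+|X\cap B(z,h)|\le2^{|X\cap B(z,h)|}$, which is absorbed by taking $C_1$ large. ∎

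### A.4 Estimates for one interpolation

Fix an integer $q>4r/d$.

**Lemma A.4.** For every $\phi\in\mathcal H$,
$$E\|Q_X\phi\|_{L^2}^2\le C\kappa\langle\phi,A\phi\rangle,\qquad E\int\frac{(Q_X\phi)(z)^2}{\pi_X(z)^4}\,d\mu(z)\le\frac{C}{m^2\kappa}\langle\phi,A\phi\rangle .$$

*Proof.* Let $0\le i\le m$ and $j\ge m-i$. Then $EQ_{X^{(j)}}\preceq EQ_{X^{(m-i)}}\preceq C(i+1)^\beta A$. For $i<m$, this follows from Lemma A.1 and $m/(m-i)\le i+1$. For $i=m$, it follows from $A\succeq c\kappa I$. Lemma A.1 also gives $\ell_p^{2r}(T+\ell_p^{2r})^{-1}\preceq C2^{2rp}A$. So Lemma A.2 yields
$$\int E\,\mathcal E_{z,p}(X^{(j)};\phi)\,d\mu(z)\le C(i+1)^\beta\,2^{(2r+d)p}\,m^{-1}\langle\phi,A\phi\rangle .$$

Apply Lemma B.3 with $B=B_{z,p}$, $F=\mathcal E_{z,p}(\cdot\,;\phi)$ and $w=w_z$. For $p\ge1$, use each ball in (7) as $U$. For $p=0$, use the version without $U$. With (9), we get
$$\int E\big[\mathcal E_{z,p}(X;\phi)W(z,X)\mathbf 1\{p(z)\ge p\}\big]d\mu(z)\le C\,2^{(2r+d-dq)p}\,\frac{\langle\phi,A\phi\rangle}m\sum_{i\ge0}\frac{C^i(i+1)^{q+\beta}}{i!}.$$
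The series converges. Multiply by $2^{(2r-d)p}$ and sum over $p$. Since $dq>4r$,
$$E\int2^{(2r-d)p(z)}\,W(z,X)\,\mathcal E_{z,p(z)}(X;\phi)\,d\mu(z)\le\frac Cm\langle\phi,A\phi\rangle .$$
Now use (8) and $h^{2r-d}\asymp m\kappa$. The first claim follows from (6), and the second from Lemma A.3. ∎

The next lemma handles functions outside $\mathcal H$. Its lower bound follows the idea of [22].

**Lemma A.5.** For every $g\in L^2$, we have $\kappa E\|I_Xg\|^2\le C\|g\|_{L^2}^2$ and $E\|I_Xg\|_{L^2}^2\asymp\|g\|_{L^2}^2$.

*Proof.* *An explicit interpolant.* For $x\in X$, let $\psi_x$ be the bump of Lemma A.3 for the pair $(x,X\setminus\{x\})$. Put
$$\nu_x=h^{d-2r}g(x)^2\,W(x,X\setminus\{x\}).$$
The sample points within distance $h/2$ of a given point are within distance $h$ of each other. The multipliers $|X\cap B(x,h)|^{-1/2}\chi_{x,h/4}$, $x\in X$, therefore satisfy the hypothesis of Lemma B.1(b) with $K=C$. It follows that
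$$\Big\|\sum_{x\in Y}g(x)\psi_x\Big\|_h^2\le C\sum_{x\in Y}\nu_x\qquad\text{for all }Y\subset X. \tag{10}$$
By (9), $E\sum_x\nu_x\le C\kappa^{-1}\|g\|_{L^2}^2$ for samples of size $m$ or $m+q$. Thus $\tilde g=\sum_{x\in X}g(x)\psi_x$ satisfies
$$E\{\|\tilde g\|_{L^2}^2+\kappa\|\tilde g\|^2\}\le C\|g\|_{L^2}^2.$$
Since $I_Xg=P_X\tilde g$, the first claim follows.

*Upper bound in $L^2$.* It remains to bound $E\|Q_X\tilde g\|_{L^2}^2$. Put
$$\phi_{z,p}=\sum_{x\in X\setminus B'_{z,p}}g(x)\psi_x,\qquad F_{z,p}(X)=\mathcal E_{z,p}(X;\phi_{z,p}),\qquad N_{z,p}=\sum_{x\in X\cap B'_{z,p}}\nu_x .$$
Since $\ell_p\ge h$, both $\phi_{z,p}$ and $F_{z,p}$ depend only on $X\setminus B_{z,p}$. By (10), $\|\tilde g-\phi_{z,p}\|^2\le CN_{z,p}$. Hence (6) and (8) give
$$(Q_X\tilde g)(z)^2\le C\sum_p\ell_p^{2r-d}(F_{z,p}+N_{z,p})\,\mathbf 1\{p(z)\ge p\}.$$
Also $F_{z,p}\le2\mathcal E_{z,p}(X;\tilde g)+CN_{z,p}$. Lemma A.2 is deterministic, so it applies to $\tilde g$ and gives
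$$\int(F_{z,p}+N_{z,p})\,d\mu(z)\le C\ell_p^d\sum_x\nu_x.$$
For $p\ge1$ the indicator gains a further factor in expectation. For $F_{z,p}$ it gains $C2^{-pdq}$, by (7) and Lemma B.3 with $w=0$. For $N_{z,p}$ it gains $Ce^{-c2^{pd}}$: condition on the point $x$ in each term, and use Hölder's inequality with (9). Therefore
$$E\|Q_X\tilde g\|_{L^2}^2\le C\sum_p\ell_p^{2r}2^{-pdq}\kappa^{-1}\|g\|_{L^2}^2\le C\|g\|_{L^2}^2 .$$

*Lower bound in $L^2$.* Call $x\in X$ isolated if $B(x,h)$ contains no other sample point. Given $x$, this has probability at least $1/2$. Let $f=I_Xg$ and $\ell=\varepsilon h$ with $\varepsilon\le1/4$. By Lemma B.1,
$$\sum_{x\text{ isolated}}g(x)^2\le C\ell^{2r-d}\sum_{x\text{ isolated}}\|\chi_{x,\ell}f\|_\ell^2\le C\ell^{2r-d}\|f\|_\ell^2 .$$
Take expectations, divide by $m$ and use the first claim. This gives
$$\tfrac12\|g\|_{L^2}^2\le C\varepsilon^{2r-d}\|g\|_{L^2}^2+C\varepsilon^{-d}E\|f\|_{L^2}^2.$$
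Choosing $\varepsilon$ to be a small constant finishes the proof. ∎

### A.5 Products of random projections

**Proposition A.6.** Let $P_1,\dots,P_t$ be independent random orthogonal projections. Put $Q_j=I-P_j$, $A_j=EQ_j$ and $S=P_t\cdots P_1$. Let $G\succeq0$ be a bounded operator that commutes with each $A_j$. Suppose that $\Gamma\ge1$ and $\kappa_0,\dots,\kappa_t>0$ satisfy, for $1\le j\le t$,
$$A_j\succeq\frac{\kappa_j}{\Gamma}(G+\kappa_j)^{-1},\qquad E[Q_jGQ_j]\preceq\Gamma\kappa_jA_j,\qquad 0\le\kappa_j-\kappa_{j-1}\le\frac{\kappa_j}{512\Gamma^2}. \tag{11}$$
Put $\lambda(j)=\kappa_0+\dots+\kappa_j$, and suppose $\sum_{j\le t}\kappa_j^2/\lambda(j)^2\le D$. Then, with $C$ depending only on $\Gamma$ and $D$,
$$E[S^*GS]\preceq G+4\Gamma\kappa_0,\qquad E[S(G+\kappa_0)^{-1}S^*]\preceq C(G+\lambda(t))^{-1}. \tag{12}$$

*Proof.* The map $\mathcal W_j(\Phi)=E[P_j\Phi P_j]$ preserves order, and
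$$\mathcal W_j(\Phi)=(I-A_j)\Phi(I-A_j)+E[(Q_j-A_j)\Phi(Q_j-A_j)].$$
We have $E[(Q_j-A_j)^2]=A_j(I-A_j)$ and $E[(Q_j-A_j)G(Q_j-A_j)]\preceq\Gamma\kappa_jA_j$. So, if $\Phi$ is a function of $G$ and $\Phi\preceq\rho(G+b)$ for scalars $\rho,b\ge0$, then
$$\mathcal W_j(\Phi)\preceq(I-A_j)^2\Phi+\rho\{\Gamma\kappa_jA_j+bA_j(I-A_j)\}. \tag{13}$$

The right side is a function of the commuting pair $(G,A_j)$. We may therefore replace this pair by a point $(\tau,a)$ of its joint spectrum. By (11) and $A_jGA_j\preceq E[Q_jGQ_j]$,
$$\frac{\kappa_j}{\Gamma(\tau+\kappa_j)}\le a\le1,\qquad a\tau\le\Gamma\kappa_j .$$
For $b\ge2\Gamma\kappa_j$,
$$(1-a)^2(\tau+b)+\Gamma\kappa_ja+ba(1-a)\le(1-a)(\tau+b)+\tfrac12ab\le(1-\tfrac a2)(\tau+b). \tag{14}$$

*First bound.* Let $b_j=4\Gamma\kappa_j$. Then
$$(1-\tfrac a2)(\tau+b_j)\le\tau+b_j-\frac{\kappa_j}{2\Gamma}\le\tau+b_{j-1}.$$
By (13) and (14), $\mathcal W_j(G+b_j)\preceq G+b_{j-1}$. Since $E[S^*GS]=\mathcal W_1\cdots\mathcal W_t(G)$, the first bound follows.

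*Second bound.* Put
$$\Lambda_j=64\Gamma\kappa_0+\frac{\kappa_1+\dots+\kappa_j}{8\Gamma},\qquad \Phi_j=(G+b_j)(G+\Lambda_j)^{-2}.$$
By (11) and induction, $\Lambda_j\ge16b_j$. Also $\Lambda_j\ge\lambda(j)/(8\Gamma)$.

Write $b=b_{j-1}$ and $\Lambda=\Lambda_{j-1}$, and note that $b\ge2\Gamma\kappa_j$. Apply (13) to $\Phi_{j-1}$ with $\rho=\Lambda^{-2}$. After multiplication by $(\tau+\Lambda)^2$, its right side equals
$$(1-a)^2(\tau+b)+\Big(1+\frac{2\tau}\Lambda+\frac{\tau^2}{\Lambda^2}\Big)\{\Gamma\kappa_ja+ba(1-a)\}.$$
The term in braces is at most $2ab$. By (14), $\Lambda\ge16b$ and $a\tau\le\Gamma\kappa_j$, the whole expression is at most
$$\Big(1-\frac a2\Big)(\tau+b)+\frac{a\tau}4+\frac{2\Gamma b\kappa_j\tau}{\Lambda^2}\le\Big(1-\frac a4\Big)\Big(1+\frac{3\Gamma b\kappa_j}{\Lambda^2}\Big)(\tau+b).$$
On the other hand,
$$\frac{\Phi_j(\tau)}{\Phi_{j-1}(\tau)}\ge\Big(\frac{\tau+\Lambda_{j-1}}{\tau+\Lambda_j}\Big)^2\ge1-\frac{\kappa_j}{4\Gamma(\tau+\Lambda_j)}\ge1-\frac a4 .$$
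Since $\lambda(j)\le3\lambda(j-1)$, we conclude that
$$\mathcal W_j(\Phi_{j-1})\preceq\{1+C\kappa_j^2/\lambda(j)^2\}\,\Phi_j.$$
Hence $E[S\Phi_0S^*]=\mathcal W_t\cdots\mathcal W_1(\Phi_0)\preceq e^{CD}\Phi_t$. Finally, $(G+\kappa_0)^{-1}\preceq(64\Gamma)^2\Phi_0$ and $\Phi_t\preceq8\Gamma(G+\lambda(t))^{-1}$. ∎

### A.6 Final proof

*Proof of (2).* With $X=X_0\setminus\{x_i\}$, we have $\langle u_i,\phi\rangle=(Q_X\phi)(x_i)/\pi_X(x_i)^2$, and $x_i$ is independent of $X$. Lemmas A.4 and A.1 with $m=n-1$ give
$$E\langle\xi,\phi\rangle^2\le\bar\sigma^2\sum_{i=1}^nE\langle u_i,\phi\rangle^2\le\frac{C\bar\sigma^2}n\langle\phi,(T+n^{-\beta})^{-1}\phi\rangle .\qquad∎$$

*Proof of Theorem 3.1.* Write $P_j=P_{X_j}$, $Q_j=I-P_j$ and $A_j=EQ_j$ for $0\le j\le t$.

**Step 1: the hypotheses of Proposition A.6.** For the constant schedule, all $A_j$ coincide. Take $\kappa_j=n^{-\beta}$ and $G=\kappa_0A_0^{-1}$.

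For the fast schedule, take $\kappa_j=n^{-\beta}e^{\beta j/\ln n}$ and $G=T$. Here $T$ and the $A_j$ are self-adjoint and commute with the orthogonal group. By Schur's lemma, each acts as a scalar on every space of spherical harmonics.

In both cases $G,A_0,\dots,A_t$ commute. Also $\kappa_j\asymp m_j^{-\beta}$, so we may take $\lambda=\sum_{j\le t}\kappa_j$ at the cost of constants. By Lemma A.1,
$$cT\preceq G\preceq C(T+\kappa_0),\qquad\text{so that}\qquad (G+x)^{-1}\asymp(T+x)^{-1}\ \text{ for }x\ge\kappa_0. \tag{15}$$
Lemmas A.1 and A.4 now give the first two conditions in (11), for $0\le j\le t$ and a constant $\Gamma$. The third holds for $n\ge n_0$.

For the constant schedule, $\kappa_j/\lambda(j)=1/(j+1)$. For the fast schedule, $\kappa_j/\lambda(j)\le C/\min(j+1,\ln n)$ and $t\le\ln^2n$. In both cases $D$ can be taken constant, so (12) holds.

The first bound in (12), together with (15) and Lemma A.5, gives for every $g\in L^2$
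$$E\|SI_{X_0}g\|_{L^2}^2\le C\,E\langle SI_{X_0}g,\,GSI_{X_0}g\rangle\le C\|g\|_{L^2}^2. \tag{16}$$

**Step 2: upper bound on the variance.** The operator $S$ is independent of $\xi$. By (2), (12) and (15),
$$E\langle S\xi,\phi\rangle^2\le\frac{C\bar\sigma^2}n\langle\phi,(T+\lambda)^{-1}\phi\rangle .$$
Taking $\phi=Te_i$ and summing over $i$,
$$\mathbf V(t)\le\frac{C\bar\sigma^2}n\sum_i\frac{\lambda_i}{\lambda_i+\lambda}\le\frac{C\bar\sigma^2\lambda^{-1/\beta}}n .$$

**Step 3: upper bound on the bias.** Let $g=(T+\lambda)^{-1}f^*$ and $f=Tg$, so that $f^*=f+\lambda g$. Put $f_{-1}=f$, $f_j=P_jf_{j-1}$ and $\Delta^2=E\|f-f_t\|_{L^2}^2$. Since $f-f_t=\sum_{j=0}^tQ_jf_{j-1}$, the Cauchy–Schwarz inequality and Lemma A.4 give
$$\Delta^2\le\lambda\sum_j\kappa_j^{-1}E\|Q_jf_{j-1}\|_{L^2}^2\le C\lambda\sum_jE\|Q_jf_{j-1}\|^2=C\lambda\,E\{\|f\|^2-\|f_t\|^2\}.$$
Moreover,
$$\|f\|^2-\|f_t\|^2\le2\langle f,f-f_t\rangle=2\langle g,f-f_t\rangle_{L^2}.$$
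Hence $\Delta\le C\lambda\|g\|_{L^2}$. Now
$$SI_{X_0}f^*-f^*=(f_t-f)+\lambda SI_{X_0}g-\lambda g,$$
so (16) gives $\mathbf B(t)\le C\|\lambda g\|_{L^2}^2$.

**Step 4: lower bound on the bias.** Define $\mathsf M:L^2\to\mathcal H$ by $\mathsf Mg=E[SI_{X_0}g]$. On $\mathcal H$ it equals $\prod_{j=0}^t(I-A_j)$. For numbers $a_j\in[0,1]$ we have $1-\prod_j(1-a_j)\ge\frac12\min(1,\sum_ja_j)$. So (11) implies
$$I-\mathsf M\succeq c\lambda(G+\lambda)^{-1}.$$

Put $u=\mathsf Mf^*$ and $v=\lambda(G+\lambda)^{-1}u$. By Jensen's inequality, $\|f^*-u\|_{L^2}^2\le\mathbf B(t)$. Also $(I-\mathsf M)u=\mathsf M(f^*-u)$. Commutativity and (16) therefore give
$$\langle v,Gv\rangle\le C\langle(I-\mathsf M)u,G(I-\mathsf M)u\rangle\le C\|f^*-u\|_{L^2}^2\le C\,\mathbf B(t).$$
Since $\lambda u=\lambda v+Gv$, (15) yields
$$\|\lambda(T+\lambda)^{-1}u\|_{L^2}^2\le2\|v\|_{L^2}^2+2\langle Gv,(T+\lambda)^{-1}Gv\rangle\le C\langle v,Gv\rangle\le C\,\mathbf B(t).$$
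The operator $\lambda(T+\lambda)^{-1}$ is a contraction on $L^2$. The same bound thus holds with $f^*$ in place of $u$.

**Step 5: lower bound on the variance.** Step 3, applied to the target $e_i$, gives $E\|SI_{X_0}e_i-e_i\|_{L^2}^2\le C\lambda^2/\lambda_i^2$. If $\lambda\le c$, this is at most $1/4$ for at least $c\lambda^{-1/\beta}$ indices $i$. For each of them,
$$\frac12\le E\langle SI_{X_0}e_i,e_i\rangle_{L^2}=E\sum_{l=1}^ne_i(x_l)\langle Su_l,e_i\rangle_{L^2}\le\Big(n\,E\sum_{l=1}^n\langle Su_l,e_i\rangle_{L^2}^2\Big)^{1/2}.$$
Summing over these indices, $\mathbf V(t)\ge\sigma^2E\sum_l\|Su_l\|_{L^2}^2\ge c\sigma^2\lambda^{-1/\beta}/n$. ∎

*Proof of Corollary 3.2.* (a) For $f^*\neq0$, the bias tends to zero if and only if $\lambda=(t_n+1)n^{-\beta}\to0$. In that case the variance is of order $(t_n+1)^{-1/\beta}$.

(b) We have $\|\lambda(T+\lambda)^{-1}f^*\|_{L^2}^2\le R^2\lambda^s$. In either schedule, $\lambda(t)$ starts at $n^{-\beta}$, grows by a bounded factor at each step, and reaches a positive constant. We can therefore choose $t$ with $\lambda(t)\asymp n^{-\beta/(s\beta+1)}$. For the fast schedule, summing a geometric series gives $\sum_{j\le t}m_j\le Cn\ln n$. ∎

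*Proof of Proposition 3.3.* Theorem 3.1 gives $\mathbf V(0)\ge c\sigma^2$. Lemma A.5, applied conditionally on the data and the earlier samples, gives $\mathbf V(j)\ge c\,\mathbf V(j-1)$. ∎

*Proof of Theorem 3.4.* Inequality (2) was proved above. With $\phi=Tg$ it gives $E\langle\xi,g\rangle_{L^2}^2\le C\bar\sigma^2\|g\|_{L^2}^2/n$. The noiseless part contributes at most $\mathbf B(0)\|g\|_{L^2}^2$, and Theorem 3.1 gives $\mathbf B(0)\le CR^2/n$. ∎

## B Auxiliary results

### Sobolev inequalities

The first two lemmas are standard facts, stated in the form we use.

**Lemma B.1.** Let $0<\ell\le1$ and $a=\lceil r\rceil$.

(a) We have $\|f\|_\infty^2\le C\ell^{2r-d}\|f\|_\ell^2$. If $\psi$ vanishes outside a ball of radius $\ell$ and $\ell^j|\nabla^j\psi|\le K$ for $0\le j\le a$, then $\|\psi\|_\ell^2\le CK^2\ell^{d-2r}$.

(b) Let $(\chi_\omega)$ be smooth functions indexed by a measure space. Suppose $\int\ell^{2j}|\nabla^j\chi_\omega(x)|^2d\omega\le K$ for all $x$ and $0\le j\le a$. Then
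$$\int\|\chi_\omega f\|_\ell^2\,d\omega\le CK\|f\|_\ell^2,\qquad\Big\|\int\chi_\omega f_\omega\,d\omega\Big\|_\ell^2\le CK\int\|f_\omega\|_\ell^2\,d\omega .$$

*Proof.* Part (a) follows from the interpolation inequalities
$$\|f\|_\infty\le C\|f\|_{L^2}^{1-d/(2r)}\|f\|_{H^r}^{d/(2r)},\qquad \|\psi\|_{H^r}\le C\|\psi\|_{L^2}^{1-r/a}\|\psi\|_{H^a}^{r/a}.$$

For (b), consider the norms $(\|f\|_{L^2}^2+\ell^{2\alpha}\|f\|_{H^\alpha}^2)^{1/2}$ with $0\le\alpha\le a$. For $\alpha=0$ and $\alpha=a$, both inequalities follow from the Leibniz rule and the Cauchy–Schwarz inequality. The spaces $H^\alpha$ are the domains of the powers of one self-adjoint operator, and $(1+x^a)^{\alpha/a}\asymp1+x^\alpha$ for $x\ge0$. So these norms interpolate with constants independent of $\ell$. Take $\alpha=r$. ∎

**Lemma B.2** (cf. [21]). There is $J$ such that the following holds for all $z$ and all sufficiently small $\ell$. There are $J$ balls of radius $c\ell$ in $B(z,2\ell)\setminus B(z,\ell)$, and there is a seminorm $[f]_{z,\ell}$ with
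$$[f]_{z,\ell}\le C\|f\|,\qquad \int[f]_{z,\ell}^2\,d\mu(z)\le C\ell^d\|f\|^2.$$
If $f\in\mathcal H$ has a zero in each of these balls, then $\|\chi_{z,\ell}f\|_\ell\le C[f]_{z,\ell}$.

*Proof.* Work in a chart from a fixed finite atlas. If $\mathcal X$ is a domain, extend $f$ to $\mathbb R^d$ by a bounded linear extension operator instead. Let $O$ be a Euclidean ball of radius $C\ell$ whose concentric half contains $B(z,2\ell)$. Let $[f]_{z,\ell}$ be the Sobolev–Slobodeckij seminorm of order $r$ on $O$. The first bound is immediate, and the second follows from Fubini's theorem.

The annulus contains a Euclidean ball of radius comparable to $\ell$. Place in it a scaled copy of a fixed unisolvent set for the polynomials of degree less than $r$. Take the $J$ balls around these points, small enough that any selection of one point from each is uniformly unisolvent.

Rescale $O$ to the unit ball. The Bramble–Hilbert lemma [10] gives a polynomial $P$ of degree less than $r$ with $\|f-P\|_{H^r}\le C|f|_{H^r}$. By the Sobolev embedding, $|P|\le C|f|_{H^r}$ at the $J$ zeros, and hence on the whole ball. So $\|f\|_{H^r}\le C|f|_{H^r}$ there. Multiply by the cutoff and scale back. ∎

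### A decoupling inequality

**Lemma B.3.** Let $U\subset B\subset\mathcal X$ with $\mu(U)>0$, and let $w\ge0$ vanish outside $B$. Let $F\ge0$ be a function of finite sets with $F(X)=F(X\setminus B)$. For every integer $q\ge0$,
$$E\Big[F(X^{(m)})\,\mathbf 1\{X^{(m)}\cap U=\emptyset\}\prod_{x\in X^{(m)}}\{1+w(x)\}\Big]\le\sum_{i=0}^m\frac{(m\int w\,d\mu)^i}{i!}\,\frac{q!\,(i+1)^q}{\{m\mu(U)\}^q}\,EF(X^{(m-i+q)}).$$
For $q=0$, the inequality also holds without the indicator.

*Proof.* Expand the product over subsets of the sample. A subset contributes only when its points lie in $B$, and then removing them does not change $F$. The left side is thus at most
$$\sum_{i=0}^m\binom mi\Big(\int w\,d\mu\Big)^iE_{m-i},\qquad E_j=E\big[F(X^{(j)})\,\mathbf 1\{X^{(j)}\cap U=\emptyset\}\big].$$
The same expansion without the indicators proves the last assertion.

Restricting to the event that exactly $q$ of $j+q$ points fall in $U$ gives
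$$EF(X^{(j+q)})\ge\binom{j+q}q\mu(U)^qE_j\ge\frac{\{(j+1)\mu(U)\}^q}{q!}E_j .$$
Take $j=m-i$ and use $m-i+1\ge m/(i+1)$. ∎
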